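\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\Cur}{\mathscr{C}}
\newcommand{\one}{{\bm 1}}
\newcommand{\zero}{{\bm 0}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Tensor absolute value equations with a leading\\ absolute value term}
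\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the {\it tensor absolute value equations} (TAVEs) $\A x^{p-1}+\B|x|^{q-1}=b$ in $\R^n$ whose absolute value term has the higher order, i.e., $p<q$. For even $p>q$, it is known that a suitable tensor $\A$ guarantees a solution for all $\B$ and $b$. We ask whether, for $p<q$, a tensor $\B$ can guarantee a solution for all $\A$ and $b$. The known result rests on the Brouwer degree over large balls, which vanishes in this case. Nevertheless, we prove that such a tensor $\B$ exists if and only if $n\geq2$ and $(p,q,n)$ is neither $(2,3,2)$ nor $(3,4,2)$. When these tensors exist, they include a nonempty open set. The proof uses the fact that the absolute value repeats one local configuration in every orthant, whereas the lower order term cannot be too degenerate at all of the copies.

\medskip
\noindent{\bf Keywords:} Tensor absolute value equations $\cdot$ Universal tensor $\cdot$ Topological degree $\cdot$ Surjectivity $\cdot$ Polynomial interpolation.
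\end{abstract}

\section{Introduction}\label{Intro}
A system of {\it absolute value equations} (AVEs) has the form
\begin{equation}\label{AVE}
Ax+B|x|=b,
\end{equation}
with $A,B\in\R^{n\times n}$, $b\in\R^n$, and the absolute value taken entrywise. Its solvability has been examined at length since the papers of Rohn \cite{R04} and of Mangasarian and Meyer \cite{MM06}; see \cite{KDHM24} for a survey and \cite{RT23} for an approach through the mapping degree. Du et al. \cite{DZCQ18} introduced a multilinear version of \eqref{AVE}. Ling et al. \cite{LYHQ20} then allowed two arbitrary tensors, possibly of different orders, which leads to the {\it tensor absolute value equations} (TAVEs)
\begin{equation}\label{TAVE}
F(x):=\A x^{p-1}+\B|x|^{q-1}=b.
\end{equation}
Here $\A$ and $\B$ are real $n$-dimensional square tensors of orders $p\geq2$ and $q\geq2$.

When the orders differ, one tensor alone may decide solvability. It was proved in \cite[Theorem 3.4]{LYHQ20} that, if $p$ is even, $p>q$, and $\A$ is an ${\rm H}^+$-tensor (i.e., it has no nonpositive H-eigenvalue), then the solution set of \eqref{TAVE} is nonempty and compact for all $\B$ and $b$. A parallel result for polynomial systems without absolute values appears in \cite{YLLH19}, and later sufficient conditions for TAVEs are referenced in \cite{KDHM24}. The case $p<q$ enters \cite{LYHQ20} only through numerical experiments with a planted solution, and its theory is left open there. This suggests exchanging the roles of the two tensors:
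\begin{quote}
{\it For which $p<q$ and $n$ is there a tensor $\B$ such that \eqref{TAVE} has a solution for every $\A$ and every $b$?}
\end{quote}
One might expect that there is never such a tensor. The map $x\mapsto|x|$ folds $\R^n$ onto one orthant, so the Brouwer degree of $F$ over large balls is zero, and no copositive tensor can serve (Proposition \ref{degzero}). Stable surjectivity of quadratic maps was studied by Arutyunov and Zhukovskiy \cite{AZ16}. Our problem differs in that $\B$ acts only on an orthant, and that $\A x^{p-1}$ is not a small perturbation, since it may dominate near the origin. Bihan's recent degree formulas for positive solutions \cite{B26} require the coefficient vectors of the highest degree terms to lie in an open half-space, which is impossible for the tensors sought here. We are not aware of an earlier example for any $p<q$.

In this paper, we answer the question completely. Such a tensor exists if and only if
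\begin{equation}\label{answer}
n\geq2\quad\text{and}\quad(p,q,n)\notin\{(2,3,2),\,(3,4,2)\},
\end{equation}
and there is then an open set of them (Theorem \ref{main}). The idea is as follows. We choose $\B$ so that, in a narrow cone around the ray through $(1,\ldots,1)^\top$, the equation has a solution whenever the lower order term resembles there a polynomial of degree at most $k=\lfloor(p-1)/2\rfloor$ in the transversal variables. Because of the absolute value, this cone has a copy in each orthant. A nonzero form of degree $p-1$ cannot vanish to order $k+1$ along the axes of all the copies, so at least one copy contains a solution.

The remaining sections are arranged as follows. Section \ref{Prelim} collects definitions and elementary facts. In Section \ref{Exist}, we reduce the existence of solutions to the existence of certain polynomial maps, called traps, and in Section \ref{Traps} we construct these maps. Section \ref{Class} treats the exceptional cases and proves the classification. Section \ref{Concl} lists some remaining questions.

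\medskip
\noindent{\bf Notation}. We write $\T_{p,n}$ for the space of real square tensors of order $p$ and dimension $n$. For $\A=(a_{i_1\ldots i_p})\in\T_{p,n}$, the vector $\A x^{p-1}$ has components $\sum_{i_2,\ldots,i_p}a_{ii_2\ldots i_p}x_{i_2}\cdots x_{i_p}$. Every homogeneous polynomial map $\R^n\to\R^n$ of degree $p-1$ arises in this way. Throughout, $2\leq p<q$ and
$$d=p-1,\qquad e=q-1,\qquad m=n-1.$$
The symbols $\R^n_+$, $\one$, $x\circ y$ and $\mathscr Dh$ stand for the nonnegative orthant, the all-ones vector, the entrywise product and the Jacobian matrix of $h$. For $m\geq1$, $\Pol_k$ is the space of polynomial maps $\R^m\to\R^n$ of degree at most $k$, and $\Omega_\rho=\{w\in\R^m:\|w\|<\rho\}$. Vectors carry the Euclidean norm, while the norm of a polynomial map is the largest absolute value of its coefficients. A property is {\it generic} if it holds outside the zero set of a nonzero polynomial. We identify $\R^2$ with $\mathbb C$ when convenient.

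\section{Preliminaries}\label{Prelim}
We first name the tensors in question, and then introduce the topological notions used later.

\begin{definition}
We say that $\B\in\T_{q,n}$ is {\it $p$-universal} if \eqref{TAVE} has a solution for all $\A\in\T_{p,n}$ and $b\in\R^n$.
\end{definition}

Recall that $\B$ is {\it copositive} if $y^\top(\B y^e)\geq0$ on $\R^n_+$. As in \cite{LYHQ20}, it is {\it $\R^n_+$-nonsingular} if $\B y^e\neq\zero$ on $\R^n_+\setminus\{\zero\}$. The latter tensors form an open set. This set is dense, because it contains every tensor with nonzero resultant.

\begin{proposition}\label{degzero}
{\rm(i)} A copositive tensor is not $p$-universal.

{\rm(ii)} If $\B$ is $\R^n_+$-nonsingular, then $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, the solution set of \eqref{TAVE} is compact, and the degree of $F$ with respect to $b$ over every large ball is zero.
\end{proposition}
\begin{proof}
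(i) For $\A=0$ and $b=-\one$, a solution would give $y=|x|\neq\zero$ with $y^\top(\B y^e)<0$.

(ii) We have $\|\B|x|^e\|\geq c\|x\|^e$ for some $c>0$. Since $d<e$, this gives the first two assertions. It also shows that, on a large sphere, $F-b$ is homotopic in $\R^n\setminus\{\zero\}$ to $\B|x|^e$. The latter map factors through the convex set $\R^n_+\setminus\{\zero\}$, so it is null-homotopic.
\end{proof}

The following example shows that universal tensors exist all the same.

\begin{exam}
Let $n=2$, $q=9$ and $\B y^8=(y_1+\ii y_2)^8$. We claim that $\B$ is $p$-universal for all $p<9$. Otherwise, some $F-b$ has no zero, and so it has a continuous argument on $\R^2_+$. On each of the two half-axes, $F-b=r^8+r^da-b$ with $r\geq0$ and some $a\in\mathbb C$. Take a real linear functional $\lambda\neq0$ with $\lambda(a)=0$. Then $\lambda(F-b)=r^8\lambda(1)-\lambda(b)$. Thus either $F-b$ stays on one ray, or its direction, including the limit at $r=\infty$, meets $\ker\lambda$ at most once. Hence the argument changes by less than $2\pi$ along each half-axis. However, its change along a large quarter circle tends to $4\pi$, which is a contradiction.
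\end{exam}

In higher dimensions, we replace the argument by the following index. For the excision and homotopy properties of the degree, see \cite{L78}. We write a map $f$ with values in $\R^n=\R^m\times\R$ as $f=(h,\phi)$, and set
$$N(f)=\{w:h(w)=\zero,\ \phi(w)\leq0\}.$$

\begin{definition}
A continuous map $f=(h,\phi):\bar\Omega_\rho\to\R^n$ is {\it admissible} if it has no zero and $N(f)\subset\Omega_\rho$. Its {\it index} is
$$\ind f=\deg\big(h,\{w\in\Omega_\rho:\phi(w)<0\},\zero\big).$$
If $f:\R^m\to\R^n$ has no zero and $N(f)$ is bounded, then $\ind f$ denotes the common value for all large $\rho$.
\end{definition}

If $h$ is smooth and $\mathscr Dh$ is nonsingular on $N(f)$, then $\ind f=\sum_{w\in N(f)}\sign\det\mathscr Dh(w)$.

\begin{lemma}\label{locconst}
If $f$ is admissible on $\bar\Omega_\rho$, then every continuous map uniformly close enough to $f$ is admissible and has the same index.
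\end{lemma}
\begin{proof}
By compactness, there is $\delta>0$ such that $\|h\|\geq2\delta$ on
$$\{|\phi|\leq2\delta\}\cup\{\|w\|=\rho,\ \phi\leq2\delta\}.$$
Let $(\tilde h,\tilde\phi)$ be within $\delta$ of $f$. At a zero of $\tilde h$, the numbers $\phi$ and $\tilde\phi$ are nonzero and have the same sign, which is positive if $\|w\|=\rho$. So $(\tilde h,\tilde\phi)$ is admissible, and by excision its index can be computed on $\{w\in\Omega_\rho:\phi<0\}$. On the boundary of this set, the segment from $h$ to $\tilde h$ avoids $\zero$. Hence the two degrees agree.
\end{proof}

\begin{definition}
Let $\Psi:\R^m\times(0,\infty)\to\R^n$ be continuous, and let $K$ be a compact subset of its domain. We say that $\Psi$ has a {\it stable zero in $K$} if every continuous map $K\to\R^n$ uniformly close enough to $\Psi$ has a zero. We say that $\Psi$ has a {\it stable zero} if this holds for some $K$.
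\end{definition}

Clearly, having a stable zero in $K$ is preserved by small uniform perturbations on $K$.

\section{Existence of solutions via traps}\label{Exist}
In this section and the next, $n\geq2$. For $0\leq k\leq e$, let $\Cur_k$ be the space of maps
$$\gamma(w,s)=\sum_{j=1}^es^jg_j(w),\qquad g_j\in\Pol_k.$$

\begin{definition}
A map $f\in\Pol_e$ is a {\it $k$-trap} if $f(w)+\gamma(w,s)$ has a stable zero for every nonzero $\gamma\in\Cur_k$.
\end{definition}

For $k=0$, one should picture a hypersurface $f(\R^m)$ that crosses itself and encloses the origin, so that a curve running from the origin to infinity has to meet it. Being a $k$-trap is invariant under invertible linear changes of coordinates in $\R^m$ and in $\R^n$. The next lemma shows that it also tolerates errors, uniformly in $\gamma$.

\begin{lemma}\label{stab}
Let $(f_\alpha)$ be a finite family of $k$-traps. Then there is $\eta\in(0,1)$ with the following property. Suppose that $\tilde f_\alpha\in\Pol_e$ satisfy $\|\tilde f_\alpha-f_\alpha\|\leq\eta$, and that $\gamma_\alpha=\sum_js^jg_{\alpha j}\in\Cur_e$ are not all zero and satisfy
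\begin{equation}\label{nearly}
\max_\alpha\dist(g_{\alpha j},\Pol_k)\leq\eta\max_\alpha\|g_{\alpha j}\|,\qquad j=1,\ldots,e.
\end{equation}
Then, for some $\alpha$, the map $\tilde f_\alpha+\gamma_\alpha$ has a stable zero in a compact set on which $\|w\|\leq1/\eta$. In particular, the $k$-traps form an open subset of $\Pol_e$.
\end{lemma}
\begin{proof}
Replacing $s$ by $\lambda s$ with $\lambda>0$ affects neither \eqref{nearly} nor the conclusion. Since all powers of $s$ are positive, we may therefore assume that $\max_\alpha\|\gamma_\alpha\|=1$.

Suppose that there are counterexamples with $\eta\to0$. Along a subsequence, each $\gamma_\alpha$ converges to some $\bar\gamma_\alpha$, which lies in $\Cur_k$ by \eqref{nearly}. Choose $\alpha$ with $\bar\gamma_\alpha\neq0$. Then $f_\alpha+\bar\gamma_\alpha$ has a stable zero in some $K$, and $\tilde f_\alpha+\gamma_\alpha$ converges to this map uniformly on $K$. So it eventually has a stable zero in $K$, and eventually $\|w\|\leq1/\eta$ on $K$. This is a contradiction. The last assertion is the case of a single trap and $\gamma\in\Cur_k$.
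\end{proof}

The following lemma selects the orthant. The vanishing statement in its proof is a special case of the Schwartz--Zippel lemma with multiplicities \cite{DKSS13}; we include the short argument.

\begin{lemma}\label{orthant}
Let $k=\lfloor d/2\rfloor$. For $G\in\Pol_d$, $\sigma\in\{\pm1\}^m$ and $0<\varepsilon\leq1$, put $G_\sigma(w)=G(\sigma\circ(\one+\varepsilon w))$. Then
$$\max_\sigma\dist(G_\sigma,\Pol_k)\leq c\,\varepsilon\max_\sigma\|G_\sigma\|,$$
where $c>0$ depends only on $d$ and $n$.
\end{lemma}
\begin{proof}
Let $\mu(G)$ be the largest absolute value of a coefficient of degree at most $k$ in the polynomials $z\mapsto G(\sigma\circ(\one+z))$, $\sigma\in\{\pm1\}^m$. We claim that $\mu$ is a norm on $\Pol_d$. Writing $v^S=\prod_{a\in S}v_a$ for $S\subset\{1,\ldots,m\}$, we have
$$G(v)=\sum_Sv^SE_S(v\circ v),\qquad v^SE_S(v\circ v)=2^{-m}\sum_\sigma\sigma^SG(\sigma\circ v),$$
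with $E_S\in\Pol_k$. If $\mu(G)=0$, then each $v^SE_S(v\circ v)$ vanishes to order $k+1$ at $\one$. Near $\one$, the factor $v^S$ is nonzero and $v\mapsto v\circ v$ is a diffeomorphism. So $E_S$ vanishes to order $k+1$ at $\one$, whence $E_S=0$ and $G=0$.

By the equivalence of norms, all coefficients of $G(\sigma\circ(\one+z))$ are at most $c\,\mu(G)$ in absolute value. Substituting $z=\varepsilon w$ gives $\dist(G_\sigma,\Pol_k)\leq c\,\varepsilon^{k+1}\mu(G)$ and $\max_\sigma\|G_\sigma\|\geq\varepsilon^k\mu(G)$, as required.
\end{proof}

For $\varepsilon>0$ and $\B\in\T_{q,n}$, define
\begin{equation}\label{chart}
f_{\B,\varepsilon}(w)=\B y^e,\qquad\text{where } y=(1,\one+\varepsilon w)\in\R\times\R^m.
\end{equation}
By homogenization, the linear map $\B\mapsto f_{\B,\varepsilon}$ is onto $\Pol_e$. We can now state the existence theorem. It allows an arbitrary polynomial in place of $\A x^d-b$.

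\begin{theorem}\label{reduction}
Let $f\in\Pol_e$ be a $k$-trap with $k=\lfloor d/2\rfloor$. Then there are $\eta,\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$ and $\|f_{\B,\varepsilon}-f\|\leq\eta$, the equation
\begin{equation}\label{general}
\B|x|^e+R(x)=\zero
\end{equation}
has a solution for every polynomial map $R:\R^n\to\R^n$ of degree at most $d$. In particular, the $p$-universal tensors include a nonempty open subset of $\T_{q,n}$.
\end{theorem}
\begin{proof}
Take $\eta$ from Lemma \ref{stab} for the family $f_\sigma=f$, $\sigma\in\{\pm1\}^m$. Take $c$ from Lemma \ref{orthant}, and let $\varepsilon_0=\min\{\eta,\eta/c\}$. If $R=0$, then $x=\zero$ is a solution. Otherwise, let $R_0,\ldots,R_d$ be the homogeneous parts of $R$. For $s>0$ and $\|w\|\leq1/\eta$, put
$$x=s^{-1}\big(1,\sigma\circ(\one+\varepsilon w)\big).$$
Since $\varepsilon\|w\|<1$, we have $|x|=s^{-1}(1,\one+\varepsilon w)$ for every $\sigma$. Consequently,
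$$s^e\big(\B|x|^e+R(x)\big)=f_{\B,\varepsilon}(w)+\gamma_\sigma(w,s),\qquad
\gamma_\sigma(w,s)=\sum_{j=0}^ds^{e-j}R_j\big(1,\sigma\circ(\one+\varepsilon w)\big).$$
The maps $\gamma_\sigma$ are nonzero, and they lie in $\Cur_e$ because $d<e$. Lemma \ref{orthant}, applied to each $G=R_j(1,\cdot)$, gives \eqref{nearly}. By Lemma \ref{stab}, some $f_{\B,\varepsilon}+\gamma_\sigma$ has a zero with $s>0$ and $\|w\|\leq1/\eta$. The corresponding $x$ solves \eqref{general}.
\end{proof}

\section{Construction of traps}\label{Traps}
Since $e$ may be as small as $d+1$, we need $k$-traps of degree as low as $\max\{2,2k+1\}$. We first build four models and then glue copies of them together.

\subsection{A criterion and four models}
Images of real maps $\R^m\to\R^{m+1}$ that enclose bounded regions are familiar in singularity theory, e.g., see \cite{MM96}. We need a version for polynomial perturbations, which the index provides.

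\begin{lemma}\label{criterion}
Let $f\in\Pol_e$, let $U\subset\Pol_k$ be open, and let $\kappa$ be an integer. Suppose that
\begin{itemize}
\item[\rm(a)] the sets $N(f+g)$ are uniformly bounded when $g$ ranges over a compact subset of $U$;
\item[\rm(b)] the set $C=\{g\in U: f+g\text{ has no zero and }\ind(f+g)=\kappa\}$ is nonempty, and $\bar C$ is a compact subset of $U$.
\end{itemize}
Then $f+g_0$ is a $k$-trap for some $g_0\in C$. More precisely, let $\Delta$ be a polynomial on $\Pol_k$ that vanishes whenever $f+g$ has a zero. Then every $g_0\in C$ with $\Delta(g_0)\neq0$ will do.
\end{lemma}
\begin{proof}
By (a) and Lemma \ref{locconst}, $C$ is open. If $f+g$ vanishes at $w$, then the constant term of $g$ is a polynomial function of $w$ and the other coefficients of $g$. So the set of such $g$ is the image of a polynomial map in $\dim\Pol_k-n+m=\dim\Pol_k-1$ variables. Hence a nonzero $\Delta$ exists, and so does $g_0\in C$ with $\Delta(g_0)\neq0$.

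Let $0\neq\gamma\in\Cur_k$ and $g_s=g_0+\gamma(\cdot,s)$. The curve $g_s$ is unbounded as $s\to\infty$, and the polynomial $\Delta(g_s)$ has finitely many zeros. By (b), the curve reaches a point outside $\bar C$ before it leaves $U$. Thus there are $0<s_0<s_1$ such that
$$g_s\in U\ \text{ for } s_0\leq s\leq s_1,\qquad g_{s_0}\in C,\qquad g_{s_1}\notin\bar C,\qquad\Delta(g_{s_1})\neq0.$$
Choose $\rho$ with $N(f+g_s)\subset\Omega_\rho$ for $s_0\leq s\leq s_1$. The maps $f+g_{s_0}$ and $f+g_{s_1}$ are then admissible on $\bar\Omega_\rho$ and have different indices.

Let $\Psi$ be continuous and close enough to $f(w)+g_s(w)$ on $K=\bar\Omega_\rho\times[s_0,s_1]$. By compactness, $N(\Psi(\cdot,s))\subset\Omega_\rho$ for all $s$. By Lemma \ref{locconst}, the maps $\Psi(\cdot,s_0)$ and $\Psi(\cdot,s_1)$ still have different indices. If $\Psi$ had no zero, then every $\Psi(\cdot,s)$ would be admissible, and the same lemma would make the index constant in $s$. Therefore $f+g_0+\gamma$ has a stable zero in $K$.
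\end{proof}

As (a) alone makes $C$ open, it suffices to consider generic $g$ when bounding $C$. Parts (i) and (ii) below use the classical counting of zeros in a half-plane and in a disc by the argument principle \cite{M66}.

\begin{proposition}\label{models}
In each of the following cases, if $\deg f\leq e$, then $f+g_0$ is a $k$-trap for some $g_0\in\Pol_k$.
\begin{itemize}
\item[\rm(i)] $m=1$, $k\geq0$, and $f(w)=(w-\ii)^{k+3}\in\mathbb C$.
\item[\rm(ii)] $m=2$, $k=1$, and $f(z)=(z^3+\bar z^2,|z|^2)\in\mathbb C\times\R$ for $z\in\mathbb C$.
\item[\rm(iii)] $m\geq2$, $k=0$, and, with any signs $\theta_1=1$, $\theta_2,\ldots,\theta_{m-1}\in\{\pm1\}$,
$$f(t,u)=\Big(t^2,\ \big((t+j\theta_j)u_j\big)_{j=1}^{m-1},\ t+\sum_{j=1}^{m-1}\theta_ju_j^2\Big).$$
\item[\rm(iv)] $m=3$, $k=0$, and $f(t,u,v)=(t^2+u,\ tu,\ v,\ u^2+tv-u)$.
\end{itemize}
\end{proposition}
\begin{proof}
We verify the conditions of Lemma \ref{criterion}, writing $f+g=(h,\phi)$.

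(i) Let $U=\Pol_k$ and $l=k+3$. Then $h=\operatorname{Re}(f+g)$ is monic of degree $l$, which gives (a). Suppose that $f+g$ has no real zero and has $r$ zeros in the upper half-plane. As $w$ runs through $\R$, its argument goes from $(l-2r)\pi$ to $0$. The index is the net number of counterclockwise crossings of the negative imaginary axis, namely $r-\lfloor l/2\rfloor$.

Take $\kappa=\lceil l/2\rceil$. Then $0\in C$, and for $g\in C$ all zeros $z_1,\ldots,z_l$ of $f+g$ lie in the upper half-plane. Since $\deg g\leq l-3$, we have $\sum z_j=l\ii$ and $\sum z_j^2=-l$. Hence
$$\sum(\operatorname{Re}z_j)^2+l=\sum(\operatorname{Im}z_j)^2\leq\Big(\sum\operatorname{Im}z_j\Big)^2=l^2,$$
and $C$ is bounded.

(ii) Let $U=\Pol_1$ and $\kappa=-2$. Since $\phi$ is $|z|^2$ plus an affine function, (a) holds. If the index is nonzero, then $\phi=|z-z_0|^2-r^2$ with $r>0$. With $\xi=z-z_0$, we can write
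$$h=\xi^3+3z_0\xi^2+\bar\xi^2+a_1\xi+a_2\bar\xi+a_3,$$
and $g$ depends continuously on $(z_0,r,a_1,a_2,a_3)$. For $\xi=r\zeta$ and $|\zeta|=1$,
$$\zeta^2h=r^3\zeta^5+3z_0r^2\zeta^4+a_1r\zeta^3+a_3\zeta^2+a_2r\zeta+r^2.$$
The index is the winding number of $h$ along this circle, i.e., the number of zeros of the quintic in the unit disc minus $2$. So $g\in C$ exactly when the quintic equals $r^2\prod_{j=1}^5(1-\zeta/\zeta_j)$ with all $|\zeta_j|>1$. Comparing coefficients gives $r<1$, $|z_0|<5/3$ and $|a_1|,|a_2|,|a_3|<10$. Thus $C$ is bounded. It is nonempty, as we may take $r=1/2$ and $z_0=a_1=a_2=a_3=0$.

(iii) Write $g=-(X,Y,Z)\in\R\times\R^{m-1}\times\R$. Let $U=\{X<4\}$, $\theta=\prod_j\theta_j$ and $\kappa=-\theta$. On a compact subset of $U$, the equation $h=\zero$ keeps $|t|$ below a constant less than $2$, and so it bounds $u_j$ for $j\geq2$. Then $\phi\leq0$ bounds $u_1$, which proves (a).

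For $X<0$, the index is zero. Let $X=\tau^2$ with $0<\tau<2$ and $\tau\neq1$. The zeros of $h$ are given by $t=\pm\tau$ and $u_j=Y_j/(j\theta_j\pm\tau)$. At these points $\phi=Z_\pm-Z$, where
$$Z_\pm=\pm\tau+\sum_j\frac{\theta_jY_j^2}{(j\theta_j\pm\tau)^2}.$$
The determinant $\det\mathscr Dh=2t\prod_j(t+j\theta_j)$ has sign $\theta$ at $t=\tau$, and sign $-\theta\sign(1-\tau)$ at $t=-\tau$. Therefore $g\in C$ if and only if $\tau<1$ and $Z_-<Z<Z_+$. Now
$$Z_+-Z_-=2\tau\Big(1-\sum_j\frac{2jY_j^2}{(j^2-\tau^2)^2}\Big).$$
If this is positive, then $|Y_j|<j^2-\tau^2$. Hence $|Y_j/(j\theta_j\pm\tau)|<j+1$, and $Z_\pm$ are bounded. So $C$ is a bounded subset of $\{0\leq X\leq1\}$. It contains $-(1/4,\zero,0)$.

(iv) Write $g=-(X,Y,V,Z)$, and let $U=\Pol_0$ and $\kappa=-1$. The equation $h=\zero$ means that $v=V$, $u=X-t^2$ and $t^3-Xt+Y=0$. This gives (a). At these points, using $t^4=Xt^2-Yt$, we obtain
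$$\det\mathscr Dh=3t^2-X,\qquad\phi=\psi(t):=(1-X)t^2+(V-Y)t+X^2-X-Z.$$
Suppose that the cubic has no multiple root. Then $g\in C$ if and only if it has three real roots $t_1<t_2<t_3$ and $\psi(t_2)<0<\min\{\psi(t_1),\psi(t_3)\}$. This forces $X<1$. Since $\sum t_j^2=2X$, we get $X>0$, and the $t_j$ and $Y$ are bounded. Both roots of $\psi$ lie in $(t_1,t_3)$, and its leading coefficient lies in $(0,1)$. So $V$ and $Z$ are bounded as well. Finally, $C$ contains $-(1/2,0,0,-1/8)$.
\end{proof}

\subsection{Gluing the models}
Let $m\geq2$. We call a homogeneous quadratic map $H:\R^m\to\R^n$ {\it good} if $H+L$ is a $0$-trap for some affine map $L$. By Lemma \ref{stab}, the good maps form an open set. This set is invariant under invertible linear changes of coordinates in $\R^m$ and $\R^n$. Let $\mathscr H$ be the space of quadratic maps whose components are linear combinations of the products $w_aw_b$ with $a\neq b$.

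\begin{lemma}\label{good}
If $m=2$, then a generic homogeneous quadratic map is good. If $m\geq3$, then a generic element of $\mathscr H$ is good.
\end{lemma}
\begin{proof}
For $m=2$, a generic map is linearly equivalent to $(t^2,tu,u^2)$, which is good by Proposition \ref{models}(iii).

For $m=3$, a generic element of $\mathscr H$ is linearly equivalent to $(w_1w_2,w_1w_3,w_2w_3,0)$. By Proposition \ref{models}(iv) and openness,
$$\big(t^2+\delta^2tv,\ tu+\delta^2uv,\ 0,\ u^2+tv\big)$$
is good for small $\delta>0$. Its three nonzero components are linearly independent and vanish at the three vectors $(0,0,1)$ and $(-\delta^2,\pm\delta,1)$, which form a basis. In this basis they have no square terms, so they span the same space as $w_1w_2,w_1w_3,w_2w_3$. This proves the claim.

Let $m\geq4$. Denote by $\nu\in\R^n$ the vector of signed maximal minors of $\mathscr DH(\one)$, so that $\nu^\top\mathscr DH(\one)=0$. The quadratic form $\nu^\top H$ has $\one$ in its kernel. We first show that it has rank $m-1$ for generic $H\in\mathscr H$. Since this amounts to the nonvanishing of some minor, one example suffices. The gradients of the $w_aw_b$ at $\one$ span $\R^m$, so we can choose the first $m$ components with independent gradients at $\one$. As the last component, take
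$$(m-1)\sum_{a=1}^mw_aw_{a+1}-2\sum_{a<b}w_aw_b,\qquad w_{m+1}=w_1.$$
Its matrix is circulant and annihilates $\one$. The other eigenvalues are $(m-1)\cos(2\pi j/m)+1$ for $1\leq j<m$. They are nonzero, because $2\cos(2\pi j/m)$ is an algebraic integer and $-2/(m-1)$ is not. Here $\nu$ is a nonzero multiple of the last coordinate vector, so $\nu^\top H$ has rank $m-1$.

Now let $H$ be any map for which $\nu^\top H$ has rank $m-1$. Then $\nu\neq\zero$, so $\mathscr DH(\one)$ has rank $m$. After changing the sign of $\nu$ if necessary, we can choose linear coordinates $(t,u)$ in which $\one=(1,\zero)$ and $\nu^\top H=\sum\theta_ju_j^2$, with $\theta_j=\pm1$ and $\theta_1=1$. Write $H=t^2h_0+\sum_jtu_jh_j+H(0,u)$. The vectors $h_0,\ldots,h_{m-1}$ span the range of $\mathscr DH(\one)$, which is $\nu^\perp$. Complete them to a basis by a vector $h_m$ with $\nu^\top h_m=1$. In this basis,
$$H=\Big(t^2+Q_0(u),\ \big(tu_j+Q_j(u)\big)_{j=1}^{m-1},\ \sum\theta_ju_j^2\Big)$$
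with quadratic forms $Q_j$. As $\delta\to0$, the maps $\operatorname{diag}(1,\delta^{-1},\ldots,\delta^{-1},\delta^{-2})H(t,\delta u)$ converge to the quadratic part of the model in Proposition \ref{models}(iii). They are therefore good for small $\delta$, and so is $H$.
\end{proof}

Recall that a finite set $\Xi\subset\R^m$ is {\it unisolvent} for degree $k$ if every function on $\Xi$ extends uniquely to a polynomial of degree at most $k$. We denote its Lagrange polynomials by $\Lambda_\xi$, $\xi\in\Xi$. A polynomial {\it vanishes doubly} at a point if its value and first derivatives vanish there. The next lemma inserts a rescaled trap at each point of $\Xi$. Such insertion of local models at singular points is a standard device in real algebraic geometry, cf. \cite{V90}.

\begin{lemma}\label{glue}
Let $m\geq2$, $k\geq1$ and $e\geq2k+1$, and let $\Xi$ be unisolvent for degree $k$. Suppose that $H\in\Pol_e$ vanishes doubly at every $\xi\in\Xi$, and that its quadratic Taylor term $H_\xi$ at each $\xi$ is good. Then $\Pol_e$ contains a $k$-trap.
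\end{lemma}
\begin{proof}
Choose affine maps $L_\xi$ such that the $H_\xi+L_\xi$ are $0$-traps. The product of $\Lambda_\xi^2$ and an affine function has degree at most $e$. It can have any prescribed value and gradient at $\xi$, and it vanishes doubly on $\Xi\setminus\{\xi\}$. Hence there are $E_0,E_1\in\Pol_e$ with
$$E_0(\xi)=L_\xi(\zero),\qquad E_1(\xi)=\zero,\qquad\mathscr DE_1(\xi)=\mathscr DL_\xi\qquad(\xi\in\Xi).$$
Put $f=H+\delta E_1+\delta^2E_0$. As $\delta\to0$, the maps $\tilde f_\xi(w)=\delta^{-2}f(\xi+\delta w)$ converge to $H_\xi+L_\xi$ in $\Pol_e$.

For $g\in\Pol_k$, put $g_\xi(w)=\delta^{-2}g(\xi+\delta w)$. Since $\max_\xi\|g(\xi)\|$ is a norm on $\Pol_k$, we have
$$\max_\xi\dist(g_\xi,\Pol_0)\leq c\,\delta\max_\xi\|g_\xi\|\qquad(0<\delta\leq1),$$
where $c$ is independent of $g$ and $\delta$. Take $\eta$ from Lemma \ref{stab} for the $0$-traps $H_\xi+L_\xi$. Fix $\delta$ so small that $c\,\delta\leq\eta$ and $\|\tilde f_\xi-H_\xi-L_\xi\|\leq\eta$ for all $\xi$. For every nonzero $\gamma\in\Cur_k$, the maps $\gamma_\xi(w,s)=\delta^{-2}\gamma(\xi+\delta w,s)$ then satisfy the hypotheses of that lemma. So some $\tilde f_\xi+\gamma_\xi$ has a stable zero, and hence $f+\gamma$ has one. Thus $f$ is a $k$-trap.
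\end{proof}

\begin{theorem}\label{traps}
Let $k\geq0$. The space $\Pol_e$ contains a $k$-trap if either $n=2$ and $e\geq k+3$, or $n\geq3$ and $e\geq\max\{2,2k+1\}$.
\end{theorem}
\begin{proof}
Proposition \ref{models} covers the cases $m=1$, $(m,k)=(2,1)$, and $m\geq2$ with $k=0$. In the two remaining cases, we construct a unisolvent set $\Xi$ and a space $W$ of scalar polynomials of degree at most $e$ that vanish doubly on $\Xi$. We then check that, for each $\xi\in\Xi$, the term $H_\xi$ is good for generic $H\in W^n$. Since $\Xi$ is finite, a generic $H$ works for all $\xi$ at once, and Lemma \ref{glue} applies.

{\it Case 1: $m\geq3$ and $k\geq1$.} We use the lattice of Chung and Yao \cite{CY77}. Take $m+k$ affine functions $\ell_1,\ldots,\ell_{m+k}$ in general position, and let $\Xi$ consist of the $\binom{m+k}{m}$ points at which $m$ of them vanish. The product of the $k$ functions that do not vanish at $\xi$ vanishes on $\Xi\setminus\{\xi\}$. By counting dimensions, $\Xi$ is unisolvent for degree $k$.

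Let $W$ be spanned by the products of $k+2$ distinct functions $\ell_a$. Their degree is $k+2\leq2k+1\leq e$. Each product omits only $m-2$ of the functions, so it vanishes doubly on $\Xi$. At $\xi$, use the $m$ vanishing functions as coordinates $w_1,\ldots,w_m$. The quadratic terms of the elements of $W$ are then exactly the linear combinations of the $w_aw_b$ with $a\neq b$. So $H\mapsto H_\xi$ is a linear map of $W^n$ onto $\mathscr H$, and Lemma \ref{good} applies.

{\it Case 2: $m=2$ and $k\geq2$.} Let $M=\binom{k+2}{2}\geq6$, and let $\Xi$ be a generic set of $M$ points. Then $\Xi$ is unisolvent, and no three of its points are collinear. Moreover, no nonzero polynomial of degree at most $k$ vanishes doubly at one point of $\Xi$ and vanishes at $M-3$ others. Indeed, the polynomials vanishing doubly at a given point form a space of dimension $M-3$, and further points can be chosen one by one so that each lowers the dimension. So the relevant determinants are not identically zero.

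It follows that, for fixed $\xi$, the gradients $\nabla\Lambda_\alpha(\xi)$ with $\alpha\in\Xi\setminus\{\xi\}$ are pairwise linearly independent. Otherwise, a nonzero combination of two of the $\Lambda_\alpha$ would vanish doubly at $\xi$ and vanish at $M-3$ other points.

For $\alpha\neq\beta$ in $\Xi$, let $\ell_{\alpha\beta}$ be a nonzero affine function vanishing at both points. Let $W$ be spanned by the products $\Lambda_\alpha\Lambda_\beta\ell_{\alpha\beta}$. They have degree at most $2k+1$, and two of their three factors vanish at each point of $\Xi$. At $\xi\neq\alpha,\beta$, the quadratic term is a nonzero multiple of the product of the differentials of $\Lambda_\alpha$ and $\Lambda_\beta$. The pairwise products of three pairwise independent linear forms span all binary quadratic forms. Hence $H\mapsto H_\xi$ maps $W^n$ onto the space of all homogeneous quadratic maps, and Lemma \ref{good} applies again.
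\end{proof}

\section{Classification of orders and dimensions}\label{Class}
We first show that the cases excluded in \eqref{answer} admit no universal tensor.

\begin{proposition}\label{negative}
If $n=1$, or if $(p,q,n)$ is $(2,3,2)$ or $(3,4,2)$, then no tensor in $\T_{q,n}$ is $p$-universal.
\end{proposition}
\begin{proof}
Suppose that $\B$ is $p$-universal. Taking $\A=0$ shows that $y\mapsto\B y^e$ maps $\R^n_+$ onto $\R^n$. This is impossible for $n=1$.

Let $n=2$, and factor the complex-valued binary form $\B y^e$ as $\ell_1(y)\cdots\ell_e(y)$, where $\ell_j(y)=\alpha_jy_1+\beta_jy_2$ and $\alpha_j,\beta_j\in\mathbb C$. Let $y$ run along the segment from $(1,0)$ to $(0,1)$. If $\alpha_j$ and $\beta_j$ are linearly independent over $\R$, then $\ell_j$ has no zero there, and its argument has total variation $\omega_j\in(0,\pi)$, the angle between $\alpha_j$ and $\beta_j$. Otherwise, the argument is locally constant away from at most one zero, and we put $\omega_j=0$. The arguments of the nonzero values of $\B y^e$ form a set of measure at most $\sum\omega_j$. Hence $\sum\omega_j\geq2\pi$, which rules out $e=2$.

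It remains to treat $d=2$ and $e=3$. Now all three $\omega_j$ must be positive, so $\B$ is $\R^2_+$-nonsingular. Assume that $\omega_1$ is the largest, and put $\ell^*(y)=\alpha_1y_1-\beta_1y_2$. The argument of $\ell_2\ell_3/\ell^*$ has total variation at most
$$\omega_2+\omega_3+(\pi-\omega_1)\leq\omega_3+\pi<2\pi.$$
So there is a complex number $\mu\neq0$ such that $\ell_2\ell_3/\ell^*$ does not take the value $-\mu$ on $\R^2_+\setminus\{\zero\}$. Choose $\A\in\T_{3,2}$ with
$$\A x^2=\mu(\alpha_1^2x_1^2-\beta_1^2x_2^2)=\mu\,\ell_1(|x|)\,\ell^*(|x|).$$
Then $F(x)$ is the value of $\ell_1(\mu\ell^*+\ell_2\ell_3)$ at $|x|$, so $F$ vanishes only at the origin.

Since $\alpha_1/\beta_1$ is not real, the numbers $\mu\alpha_1^2$ and $-\mu\beta_1^2$ do not point in opposite directions. Hence some real linear functional $\lambda$ is positive on both. The quadratic form $\lambda(\A x^2)$ is positive definite, so $\lambda(F(x))\geq0$ in a ball around the origin. Outside this ball, $\|F(x)\|\geq c>0$ by Proposition \ref{degzero}(ii). Thus \eqref{TAVE} has no solution when $\lambda(b)<0$ and $\|b\|<c$, a contradiction.
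\end{proof}

We are now ready to prove the main result.

\begin{theorem}\label{main}
Let $2\leq p<q$ and $n\geq1$. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] There is $\B\in\T_{q,n}$ such that \eqref{TAVE} has a solution for all $\A\in\T_{p,n}$ and $b\in\R^n$.
\item[\rm(ii)] There is a nonempty open set of tensors $\B\in\T_{q,n}$ such that the solution set of \eqref{TAVE} is nonempty and compact for all $\A\in\T_{p,n}$ and $b\in\R^n$.
\item[\rm(iii)] $n\geq2$, and $(p,q,n)$ is neither $(2,3,2)$ nor $(3,4,2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{negative}. Assume (iii), and let $k=\lfloor d/2\rfloor$. If $n\geq3$, then $e\geq d+1\geq\max\{2,2k+1\}$. If $n=2$, then $e\geq k+3$. Indeed, this follows from $e\geq d+1$ when $d\geq3$, and from the exclusion of $(d,e)=(1,2)$ and $(2,3)$ when $d\leq2$.

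By Theorem \ref{traps}, $\Pol_e$ contains a $k$-trap. By Theorem \ref{reduction}, there is a nonempty open set of $p$-universal tensors. We intersect it with the dense open set of $\R^n_+$-nonsingular tensors, and obtain (ii) from Proposition \ref{degzero}(ii).
\end{proof}

Taking $p=q-1$ in this proof and using the full statement of Theorem \ref{reduction}, we see that one tensor can serve for all lower orders simultaneously.

\begin{corollary}
Suppose that $n\geq3$ and $q\geq3$, or that $n=2$ and $q\geq5$. Then there is a nonempty open set of tensors $\B\in\T_{q,n}$ such that $\B|x|^{q-1}=R(x)$ has a solution for every polynomial map $R:\R^n\to\R^n$ of degree less than $q-1$.
\end{corollary}

The lowest orders admit a simple explicit family.

\begin{exam}
Let $(p,q,n)=(2,3,3)$. In Proposition \ref{models}(iii) with $m=2$, we may take
$$\Delta=\big((Z-\tau)(1+\tau)^2-Y^2\big)\big((Z+\tau)(1-\tau)^2-Y^2\big),$$
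which is a polynomial in $X=\tau^2$, $Y$ and $Z$. It is nonzero at $(1/4,0,0)$, so $(t^2-1/4,\,(t+1)u,\,t+u^2)$ is a $0$-trap by Lemma \ref{criterion}. Homogenizing as in \eqref{chart} and multiplying by $\varepsilon^2$, we obtain
$$\B y^2=\begin{pmatrix}(y_2-y_1)^2-\frac14\varepsilon^2y_1^2\\[2pt](y_2-y_1+\varepsilon y_1)(y_3-y_1)\\[2pt]\varepsilon y_1(y_2-y_1)+(y_3-y_1)^2\end{pmatrix}.$$
By Theorem \ref{reduction}, for each sufficiently small $\varepsilon>0$, the equation $Ax+\B|x|^2=b$ has a solution for every $A\in\R^{3\times3}$ and every $b\in\R^3$.
\end{exam}

\begin{remark}
The freedom to choose the orthant is essential. Let $(p,q)=(2,3)$, and let $\B$ be any $\R^n_+$-nonsingular tensor. Define $A$ and $b$ by the identity $Ax+\B x^2-b=\B(x+\one)^2$. Then \eqref{TAVE} has no solution in $\R^n_+$, even if $\B$ is $2$-universal.
\end{remark}

\section{Conclusions}\label{Concl}
We have determined all orders $p<q$ and dimensions $n$ for which the absolute value tensor alone can guarantee the solvability of TAVEs. Apart from $n=1$, the only exceptions are $(p,q,n)=(2,3,2)$ and $(3,4,2)$. In all other cases, the property holds on an open set of tensors, although the Brouwer degree over large balls is zero. Our construction does not describe all $p$-universal tensors, and it gives no numerical value for the threshold $\varepsilon_0$ in Theorem \ref{reduction}. It also does not impose symmetry on $\B$, and we do not know whether the list of exceptions grows for symmetric tensors.

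\end{document}
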